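\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\aic}{AIC}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\let\hat\widehat

\title[Model selection under limited independence]{Sharp limits to model selection in the spiked Wigner model with $r$-wise independent Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

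\begin{document}

\begin{abstract}
We study estimation of the number $k$ of spikes from
\[
  X=\sum_{i=1}^k\lambda_iu_iu_i^\top+W,
\]
where $k$ is bounded and the $\lambda_i$ lie in a fixed interval $[\lambda,\bar\lambda]$ above the BBP threshold $1$. All that is known about the $N\times N$ noise matrix $W$ is that any $r$ of its entries are jointly distributed as in the GOE. For $1\ll r\ll N$, we show that the minimax probability of error is $\lambda^{-r+o(r)}$. When $r\sim c\log N$, the threshold in $\lambda$ for strong consistency is therefore $e^{1/c}$; for AIC-type criteria we show that it is $e^{2/c}$. For $\log N\ll r\ll N^{1/3}$, the critical penalty per parameter for weak consistency of these criteria is $2+(2+o(1))\,r^{-2}\log^2(N/r^3)$. Mukherjee's theorem that every penalty $2+\delta_N$ with $N^{-2/3}\ll\delta_N\ll1$ is weakly consistent extends to this class of noise if and only if $\liminf r/N^{1/3}>0$. In particular, $o(N^{1/3})$-wise independence does not imply the Tracy--Widom law.
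\end{abstract}

\maketitle

\section{Introduction}

The Akaike Information Criterion (AIC) overfits in fixed dimension, but it can be consistent in high-dimensional spiked models \cite{BCF}. For the spiked Wigner model, Mukherjee \cite{Muk} analysed the criteria
\[
  -2\,(\text{maximised log-likelihood})+\gamma\,(\text{number of parameters}).
\]
He proved that $\gamma=2+\delta_N$ is weakly consistent whenever $N^{-2/3}\ll\delta_N\ll1$. He also proved that a soft minimiser of AIC, with a suitable tolerance, is strongly consistent for spikes anywhere above the Baik--Ben Arous--P\'ech\'e (BBP) threshold. On the basis of simulations, he suggested that independence of the noise entries can be dispensed with.

In this article, we determine how far independence can be relaxed, measuring it by the largest $r$ such that any $r$ entries are independent. We keep the Gaussian marginals of the Gaussian Orthogonal Ensemble (GOE), so that any failure is due to dependence alone. For a bounded number of bounded spikes, there are three regimes.
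\begin{enumerate}
\item[(i)] Weakly consistent estimation, at any known distance above the BBP threshold and with known noise level, needs only $r\to\infty$.
\item[(ii)] Strong consistency down to the BBP threshold is possible if $r\gg\log N$. It is impossible, \emph{for every estimator}, if $r=O(\log N)$.
\item[(iii)] The full range $N^{-2/3}\ll\delta_N\ll1$ is available exactly when $r$ is at least of order $N^{1/3}$.
\end{enumerate}
Behind these statements are two sharp results: the minimax error exponent for all $1\ll r\ll N$, and the worst-case position of the spectral edge for all $r$ from order $\log N$ to $o(N^{1/3})$.

Upper bounds on the norm under limited independence follow from the trace method; see Alon and Nussboim \cite{AN} and Soloveychik and Tarokh \cite{ST}. Two recent works are closer to ours. Chen and Li \cite[Corollary 1.7]{CL} show that if $r\ge C\log N$ and the matrix is then subjected to Ornstein--Uhlenbeck noise, its spectrum is close in total variation to that of the GOE. In particular, it obeys the Tracy--Widom law. We show that without the added noise even $r=o(N^{1/3})$ is insufficient. Buhai, Hsieh, Jain and Kothari \cite[Theorem 1.6]{BHJK} give two rotationally invariant laws which the top eigenvalue distinguishes, although polynomials of degree almost $N^{1/3}$ have vanishing advantage. The idea of hiding an eigenvalue behind a random rotation appears there. Their null law is not a product measure and their moments agree only approximately. We need exact equality with the GOE of all $r$-dimensional marginals, which involves moments of every degree, and we must obtain it without losing a constant factor in $r$.

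Section~\ref{sec:main} describes the model and states the results. Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Set-up and main results}\label{sec:main}

\subsection{The model and the criteria}
Let $\cE=\{(i,j):1\le i\le j\le N\}$. We identify $w\in\bR^{\cE}$ with the symmetric matrix $W$ given by $W_{ij}=w_{ij}/\sqrt N$ for $i<j$ and $W_{ii}=\sqrt2\,w_{ii}/\sqrt N$. Thus $w\mapsto\sqrt{N/2}\,W$ is an isometry for the Frobenius norm. A standard Gaussian vector $g$ corresponds to a GOE matrix $G$.

For $r=r_N$, let $\cQ_r$ be the set of laws of $w$ under which any $r$ coordinates are independent standard Gaussians. Under every such law,
\begin{equation}\label{eq:match}
  \bE F(W)=\bE F(G)\quad\text{for all polynomials $F$ of degree at most $r$ in the entries.}
\end{equation}
Fix an integer $q\ge2$ and numbers $1<\lambda\le\bar\lambda$. Let $\cA$ be the set of positive semi-definite matrices of rank less than $q$ whose non-zero eigenvalues lie in $[\lambda,\bar\lambda]$. We observe $X=A+W$ with $A\in\cA$, and we estimate $k=\operatorname{rank}A$. The noise level $\sigma$ of \cite{Muk} has been scaled to $1$.

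\begin{definition}
The worst-case error of an estimator $\hat k$ is
\[
  \err_N(\hat k)=\sup_{A\in\cA}\,\sup_{Q\in\cQ_r}\bP(\hat k\ne k).
\]
We say that $\hat k$ is \emph{weakly consistent} if $\err_N(\hat k)\to0$, and \emph{strongly consistent} if $\sum_N\err_N(\hat k)<\infty$.
\end{definition}

By the Borel--Cantelli lemmas, strong consistency means that almost surely $\hat k=k$ for all large $N$, whatever the signals, the noise laws and the coupling across $N$. Our negative results need only the signal $A=0$ or a single spike of size $\lambda$, so they do not depend on uniformity in the spike sizes.

Write $\ell_1(\cdot)\ge\ell_2(\cdot)\ge\cdots$ for eigenvalues and let $\psi(x)=x+1/x$. Put $S_j=\tr X^2-\sum_{i\le j}\ell_i(X)_+^2$ and $d_j=Nj-j(j-1)/2$. Up to terms free of $j$, the scores of \cite{Muk} are
\[
  \aic^{(\gamma)}_j=
  \begin{cases}
    \frac N2S_j+\gamma d_j&\text{if $\sigma$ is known},\\[2pt]
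    \frac{N(N+1)}2\log S_j+\gamma d_j&\text{if $\sigma$ is unknown}.
  \end{cases}
\]
Let $\hat k_\gamma$ be the smallest minimiser over $0\le j<q$. It is non-increasing in $\gamma$.

\subsection{Random matrix theoretic results}
Let $\mu$ be the semi-circle law on $[-2,2]$, and define $\kappa_i\in[-2,2]$ by $\mu([\kappa_i,2])=i/N$. We use the following facts about the GOE.
\begin{enumerate}
\item[(F1)] $\bP(\|G\|>2+s)\le2e^{-Ns^2/4}$ for $s\ge0$ \cite{DS}.
\item[(F2)] $\bE\tr(G/2)^{2p}\le CN(p+1)^{-3/2}$ for integers $0\le p\le N^{2/3}$ \cite{Led,FS}.
\item[(F3)] For each $\epsilon>0$, with probability tending to one, $|\ell_i(G)-\kappa_i|\le N^{-2/3+\epsilon}\min(i,N+1-i)^{-1/3}$ for all $i$ \cite{EYY}.
\item[(F4)] For fixed $i$, $N^{2/3}(\ell_i(G)-2)$ converges in law \cite{RRV}. If $i\to\infty$ and $i\le N^{1/10}$, then $N^{2/3}i^{1/3}(\log i)^{-1/2}(\ell_i(G)-\kappa_i)$ has a Gaussian limit \cite{OR}.
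\item[(F5)] For a unit vector $u$, $\ell_1(\lambda uu^\top+G)\to\psi(\lambda)$ in probability \cite{CDF}.
\end{enumerate}

\subsection{A lower bound for all estimators}

\begin{theorem}\label{thm:minimax}
Suppose that $r\to\infty$ and $r=o(N)$. Then
\[
  \inf_{\hat k}\err_N(\hat k)=\lambda^{-r+o(r)}.
\]
The infimum is over all estimators, which may use $r,q,\lambda,\bar\lambda$ and the noise level.
\end{theorem}

For the lower bound, we construct an $r$-wise independent pure noise law which shares mass $\lambda^{-r-o(r)}$ with a spiked GOE. For small $r$, the upper bound is attained by rounding a linear spectral statistic. Such statistics were used for rank estimation below the BBP threshold in \cite{JCL}.

\subsection{Results on $\hat k_\gamma$}
Set
\[
  \Lambda=\frac N{r^3},\qquad\theta_N=\frac{\log\Lambda}{r}.
\]
The next two theorems assume that
\begin{equation}\label{eq:range}
  \liminf_{N\to\infty}\frac r{\log N}>0\quad\text{and}\quad r=o(N^{1/3}).
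\end{equation}
Then $\Lambda\to\infty$, $\theta_N$ is bounded, and $\theta_N^2\gg N^{-2/3}$.

\begin{theorem}\label{thm:edge}
Assume \eqref{eq:range}. Fix $a>0$ and $j\ge1$, and let
\[
  p_N=\sup_{Q\in\cQ_r}\bP\big(\ell_j(W)\ge2\cosh(a\theta_N)\big).
\]
If $a<1$, then $p_N\to1$. If $1\le a<2$, then $p_N=\Lambda^{1-a+o(1)}$. If $a\ge2$, then $p_N\le\Lambda^{1-a+o(1)}$.
\end{theorem}

All statements about $\hat k_\gamma$ in this subsection hold both for known and for unknown $\sigma$.

\begin{theorem}\label{thm:aic}
Assume \eqref{eq:range}. Fix $a>0$ and let $\gamma=2\cosh^2(a\theta_N)$.
\begin{enumerate}
\item[(a)] Suppose that $a>1$ and $\limsup e^{a\theta_N}<\lambda$ (the latter is automatic if $r\gg\log N$). Then $\err_N(\hat k_\gamma)\le\Lambda^{1-a+o(1)}$.
\item[(b)] Suppose that $a<2$. There are laws in $\cQ_r$ under which, for every $A\in\cA$, the probability that $\hat k_\gamma=q-1$ tends to one if $a<1$, and is at least $\Lambda^{1-a-o(1)}$ if $a\ge1$.
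\end{enumerate}
\end{theorem}

Below the critical penalty, the noise can thus force selection of the largest candidate model, whatever the signal. This gives the exact extent of \cite[Theorem 2]{Muk} in our class.

\begin{corollary}\label{cor:weak}
Suppose that $r\to\infty$.
\begin{enumerate}
\item[(a)] Let $\log N\ll r\ll N^{1/3}$ and $\delta_N\to0$. Then $\hat k_{2+\delta_N}$ is weakly consistent if $\liminf\delta_N/\theta_N^2>2$, and it is not if $\limsup\delta_N/\theta_N^2<2$.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $\liminf r/N^{1/3}>0$;
\item[(ii)] $N^{2/3}(\ell_1(W)-2)_+$ is tight for every sequence of laws in $\cQ_r$;
\item[(iii)] $\hat k_{2+\delta_N}$ is weakly consistent whenever $N^{-2/3}\ll\delta_N\ll1$.
\end{enumerate}
\end{enumerate}
\end{corollary}

For example, the choice $\delta_N=0.1/\sqrt N$ used in the simulations of \cite{Muk} becomes safe when $r$ reaches the order $N^{1/4}\log N$.

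\begin{corollary}\label{cor:strong}
In (a) and (b), let $r\sim c\log N$ with $0<c<\infty$.
\begin{enumerate}
\item[(a)] For known $\sigma$, a strongly consistent estimator exists if $\lambda>e^{1/c}$. None exists if $\lambda<e^{1/c}$.
\item[(b)] If $\lambda>e^{2/c}$, some deterministic sequence $\gamma_N$ makes $\hat k_{\gamma_N}$ strongly consistent. If $\lambda<e^{2/c}$, none does.
\item[(c)] If $r\gg\log N$ and $\gamma_N=2\cosh^2(4\log N/\min\{r,N^{1/3}\})$, then $\hat k_{\gamma_N}$ is strongly consistent for every $\lambda>1$.
\end{enumerate}
\end{corollary}

At logarithmic independence, the signal strength required by AIC-type criteria is therefore the square of the optimal one.

\begin{remark}[The construction]
For Theorem~\ref{thm:edge}, we pull the top eigenvalues of a GOE matrix out of the bulk. We then move the other eigenvalues so as to restore the first $R\approx(1+\epsilon)r$ power sums (the upper half of them only on average when $a\ge1$). This is an equal-weight quadrature problem. For the semi-circle law, such quadratures of degree $R$ need of order $R^3$ nodes \cite{Kui}, which explains the ratio $\Lambda$. Our fixed point argument is in the spirit of \cite{BRV}. The main step, Lemma~\ref{lem:hermite}, shows that after a Haar rotation the unmatched power sums are almost invisible to functions of $r$ entries. We then pass to exact independence by duality and hypercontractivity, a method of O'Donnell and Zhao \cite{OZ}.
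\end{remark}

\section{Discussion}\label{sec:disc}
Our lower bounds concern the worst law in $\cQ_r$. They do not conflict with good behaviour for a particular dependent noise, such as the Toeplitz--Hankel product simulated in \cite{Muk}, which does not belong to our class. The construction for Theorem~\ref{thm:edge} relies on rotational invariance, and we do not know if the same constants hold for random signs or for the stochastic block model. We have not treated the boundary cases in Corollaries~\ref{cor:weak}(a) and \ref{cor:strong}, or attainment of the minimax exponent with unknown $\sigma$. For $r\gg N^{1/3}$, we prove tightness of the upper tail at the Tracy--Widom scale but not convergence to the Tracy--Widom law.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $N$ is large and $r\to\infty$. Positive constants $c,C$ may depend on the fixed parameters, but not on $N$, $A$ or $Q$. Euclidean norms are written $|\cdot|$. We use three standard inequalities.
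\begin{enumerate}
\item[(I1)] $\|F(g)-\bE F(g)\|_p\le C\sqrt p\,\big\||\nabla F(g)|\big\|_p$ for smooth $F$ and $p\ge1$ \cite{Pis}.
\item[(I2)] $\|F(g)\|_p\le p^{m/2}\|F(g)\|_2$ for polynomials $F$ of degree $m$ and $p\ge2$ \cite{OD}.
\item[(I3)] A polynomial $f$ of degree $d$ in independent uniform signs satisfies $\|f\|_2\le e^d\|f\|_1$ \cite[Theorem 9.22]{OD}. By H\"older's inequality, $\|f\|_{p/(p-1)}\le e^{2d/p}\|f\|_1$ for $p\ge2$.
\end{enumerate}
We normalise the Chebyshev polynomials by
\[
  T_n(2\cosh\theta)=2\cosh n\theta,\qquad U_n(2\cosh\theta)=\frac{\sinh(n+1)\theta}{\sinh\theta}.
\]
The $U_n$ are orthonormal in $L^2(\mu)$, and for real $x$,
\begin{equation}\label{eq:cheb}
  T_n'=nU_{n-1},\qquad U_n'=\sum_{\substack{l<n\\ n-l\text{ odd}}}(l+1)U_l,\qquad|U_n(x)|\le(n+1)e^{n\sqrt{(|x|-2)_+}}.
\end{equation}
Since $A$ is positive semi-definite of rank $k$, Weyl's inequalities give
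\begin{equation}\label{eq:weyl}
  \ell_{i+k}(X)\le\ell_i(W)\le\ell_i(X).
\end{equation}

\subsection{Bounds valid for every law in $\cQ_r$}

\begin{lemma}\label{lem:threshold}
Let $\gamma\ge2$ be bounded. Outside an event of probability $O(N^{-K})$ for every $K$, which is empty if $\sigma$ is known, the following holds for $1\le j<q$. If $\ell_j(X)\ge\sqrt{2\gamma}+N^{-4/5}$, then $\hat k_\gamma\ge j$. If $\ell_j(X)\le\sqrt{2\gamma}-N^{-4/5}$, then $\hat k_\gamma<j$.
\end{lemma}

\begin{proof}
As the eigenvalues are ordered, it suffices to show that
\[
  N^{-1}\big(\aic^{(\gamma)}_j-\aic^{(\gamma)}_{j-1}\big)=\gamma-\tfrac12\ell_j(X)_+^2+O(N^{-0.9}).
\]
This is immediate for known $\sigma$. For each fixed $p$, \eqref{eq:match} gives $\bE\tr W^{2p}=O(N)$ and $\bE(\tr W^2-N)^{2p}=O(1)$. So with probability $1-O(N^{-K})$, both $\|W\|$ and $|\tr W^2-N|$ are at most $N^{0.01}$. Then $S_j=N+O(N^{0.02})$, and the claim for unknown $\sigma$ follows by expanding $\log(1-\ell_j(X)_+^2/S_{j-1})$.
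\end{proof}

\begin{lemma}\label{lem:upper}
(a) If $r\le N^{1/3}$, $r\theta\ge1$ and $\theta$ is bounded, then
\[
  \bP(\ell_1(W)\ge2\cosh\theta)\le CNr^{-3}(r\theta)^4e^{-r\theta}.
\]
(b) If $r=o(N)$ and $\theta>0$ is fixed, this probability is at most $Ne^{-r\theta+o(r)}$.
\end{lemma}

\begin{proof}
Let $n=\lfloor r/4\rfloor$. For $x\ge2\cosh\theta$ we have $U_n(x)\ge ce^{r\theta/4}/\theta$. By \eqref{eq:match} and Markov's inequality, the probability is at most $C\theta^4e^{-r\theta}\,\bE\tr U_n(G)^4$.

For (a), we use $U_n(x)^2\le C\sum_{p=0}^{n^2}(x/2)^{2p}$. For $|x|\le2$, this follows from $U_n(x)^2\le\min\{(n+1)^2,(1-x^2/4)^{-1}\}$. For $|x|=2\cosh t$, it follows from $U_n(x)^2\le(n+1)^2e^{2nt}$ and $e^{2nt}\le e^3(\cosh t)^{n^2}$. The last bound holds for $n\ge6$ because $\log\cosh t\ge\min(t,t^2)/3$. Squaring and applying (F2),
\[
  \bE\tr U_n(G)^4\le CN\sum_{p\le2n^2}(p+1)^{-1/2}\le CNr.
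\]
For (b), combine \eqref{eq:cheb} and (F1) with $\sqrt s\le\eta+s/\eta$, for arbitrarily small $\eta>0$. This gives $\bE\tr U_n(G)^4\le Ne^{o(r)}$.
\end{proof}

\begin{lemma}\label{lem:visible}
Fix $z<\psi(\lambda)$ and $K>0$. If $k\ge1$, then $\bP(\ell_k(X)\le z)=O(N^{-K})$. If $r=o(N)$, this probability is also $O(e^{-Kr})$.
\end{lemma}

\begin{proof}
By monotonicity we may take $A=\lambda VV^\top$, where $V$ has $k$ orthonormal columns. Let $P=\sum_{j=0}^d\lambda^{-j}U_j$. Then $\int P\,d\mu=1$, and the recurrence $xU_j=U_{j+1}+U_{j-1}$ gives
\[
  \int(x-z)P^2\,d\mu+\lambda\;\longrightarrow\;\frac{\psi(\lambda)-z}{1-\lambda^{-2}}>0\qquad(d\to\infty).
\]
Fix $d$ for which the left side is positive. We have $\ell_k(X)>z$ as soon as
\[
  V^\top P(W)(X-z)P(W)V=V^\top(W-z)P(W)^2V+\lambda\big(V^\top P(W)V\big)^2
\]
is positive definite. This holds if, for $F=P$ and $F=(x-z)P^2$, the matrix $V^\top F(W)V$ is within a small constant of $(\int F\,d\mu)I$.

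By \eqref{eq:match} and Wigner's theorem, its mean converges to $(\int F\,d\mu)I$. By \eqref{eq:match}, (I1) and (F1), its centred entries have $L^p$ norm at most $C\sqrt{p/N}$ for even $p\le\min(r,N)/(2d+1)$. The failure probability is therefore at most $C(Cp/N)^{p/2}$. Take $p$ large and fixed for the first claim, and as large as allowed for the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}[The upper bound]
Fix $1<\tau<\lambda$. It suffices to attain error $\tau^{-r+o(r)}$. If $r>\log^2N$, use $\hat k_\gamma$ for known $\sigma$, with $\psi(\tau)<\sqrt{2\gamma}<\psi(\lambda)$. The bound follows from \eqref{eq:weyl} and Lemmas~\ref{lem:threshold}, \ref{lem:upper}(b) and \ref{lem:visible}.

Now let $r\le\log^2N$ and $m=\lfloor r^{1/3}\rfloor$, so that $C^m=N^{o(1)}$. Choose $\eta>0$ with $2+\eta<\psi(\tau)<\psi(\lambda)-\eta$, and put
\[
  I_0=[-2-\eta,2+\eta],\qquad I_1=[\psi(\lambda)-\eta,\bar\lambda+2+\eta].
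\]
Let $E_0$ be the closed region bounded by the ellipse $\psi(\{|u|=\tau\})$. Let $E_1$ be a closed disc with real centre, disjoint from $E_0$, with $I_1$ in its interior. A function holomorphic near a compact set with connected complement is approximated on that set by polynomials at a geometric rate \cite{Wal}. So there are a fixed $\varrho<1$ and a real polynomial $F$ of degree at most $m$ with $|F|\le\varrho^m$ on $E_0$ and $|F-1|\le\varrho^m$ on $E_1$. By Cauchy's estimates, $F'=O(\varrho^m)$ on $I_0\cup I_1$, and
\[
  F=c_0+\sum_{n=1}^mc_nT_n,\qquad|c_n|\le\varrho^m\tau^{-n}.
\]
Let $\hat k$ be the integer nearest to $S=\tr F(X)-\bE\tr F(G)$.

We first compute the mean. By \eqref{eq:match}, $\bE S=\bE\int F'(x)\zeta(x)\,dx$, where
\[
  \zeta(x)=\#\{i:\ell_i(A+G)>x\}-\#\{i:\ell_i(G)>x\}\in[0,k].
\]
By (F1) and Lemma~\ref{lem:visible}, with probability $1-O(N^{-4})$ the spectrum of $G$ lies in $I_0$ and the top $k$ eigenvalues of $A+G$ lie in $I_1$. Then $\zeta=k$ between the two intervals, so the integral is $k+o(1)$. The exceptional event contributes at most $N^{-2}\cdot NC^m$ by Cauchy--Schwarz. Hence $\bE S=k+o(1)$.

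Next let $Z_n=\tr T_n(X)-\bE\tr T_n(X)$, and let $p$ be the largest even integer with $np\le r$. By \eqref{eq:cheb} and \eqref{eq:weyl}, the gradient of $g\mapsto\tr T_n(A+G)$ has norm
\[
  \sqrt{2/N}\,\|T_n'(A+G)\|_F\le Cn^2\Big(e^{n\sqrt{(\|G\|-2)_+}}+N^{-1/2}(\bar\lambda+\|G\|)^n\Big).
\]
So \eqref{eq:match}, (I1) and (F1) give $\|Z_n\|_p\le C_0\sqrt r\,m^2$. Consequently
\[
  \bP\big(|Z_n|>C_0\sqrt r\,m^2\tau^n\big)\le\tau^{-np}\le\tau^{-r+2m}.
\]
Outside these $m$ events, $|S-\bE S|\le C_0\sqrt r\,m^3\varrho^m=o(1)$, and so $\hat k=k$.
\end{proof}

Both of our constructions use the following form of linear programming duality.

\begin{lemma}\label{lem:dual}
Let $\nu$ be a probability measure on a finite product set, and let $\nu_0$ be the uniform measure. Let $\cV$ be the span of the functions of at most $r$ coordinates. Suppose that $\int f\,d\nu\le B\int f\,d\nu_0$ for all non-negative $f\in\cV$. Then there is a probability measure $Q\ge\nu/B$ all of whose $r$-dimensional marginals are uniform.
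\end{lemma}

\begin{proof}
The functional $f\mapsto\int f\,d\nu_0-B^{-1}\int f\,d\nu$ is non-negative on the non-negative elements of $\cV$. By Farkas' lemma, it is represented on $\cV$ by a non-negative measure $\nu'$. Take $Q=\nu'+\nu/B$.
\end{proof}

\begin{proof}[The lower bound]
Let $s$ be uniform on $\{\pm1\}^N$ and let $h=\lambda/\sqrt N$. In this proof, expectations over $w$ refer to the standard Gaussian law. With respect to that law, $\lambda ss^\top/N+G$ has density $L_0\sum_{m\ge0}J_m$, where
\[
  L_0=\prod_{i<j}e^{-h^2/2}\cosh(hw_{ij})\prod_ie^{hw_{ii}/\sqrt2-h^2/4},\qquad J_m=\sum_H\prod_{e\in H}\tanh(hw_e).
\]
The last sum is over simple graphs $H$ on $\{1,\dots,N\}$ with $m$ edges and all degrees even. This follows by averaging $\prod_{i<j}(1+s_is_j\tanh(hw_{ij}))$ over $s$.

Put $J=\sum_{m\le r}J_m$. We claim that for every fixed even $p$,
\begin{equation}\label{eq:Jp}
  \|J\|_p\le\lambda^re^{o(r)}.
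\end{equation}
For $p=2$, this is a version of the usual low-degree calculation \cite{KWB}. In general, $|\tanh t|\le|t|$ and Wick's formula show that $\bE J_m^p$ is at most $h^{mp}$ times the number of families of graphs $(H_{ab})$, indexed by pairs $\{a,b\}\subset\{1,\dots,p\}$, with the following property. For each $a$, the graphs $H_{ab}$, $b\ne a$, are edge-disjoint, and their union has $m$ edges and even degrees.

Take independent copies $s^1,\dots,s^p$ of $s$, and let $Z=(N^{-1/2}\langle s^a,s^b\rangle)_{a<b}$. Then
\[
  e^{t|Z|^2/2}=\prod_{a<b}\Big(e^{t/2}\prod_{i<j}\exp\big(ts_i^as_j^as_i^bs_j^b/N\big)\Big).
\]
In the power series expansion of this product, every term has non-negative expectation. Each family above supplies its own term, equal to $(t/N)^l$ with $l=mp/2$. Therefore
\[
  \bE J_m^p\le\lambda^{mp}\,\bE(|Z|^2/2)^l/l!.
\]
The vector $Z$ is a normalised sum of $N$ independent bounded centred vectors of fixed dimension, with identity covariance. Fix $\epsilon>0$. Bernstein's inequality on a finite net of directions gives $\bP(|Z|>u)\le Ce^{-u^2/(2+\epsilon)}$ for $u\le c\sqrt N$. Thus $e^{|Z|^2/(2+2\epsilon)}$ has bounded expectation on $\{|Z|\le c\sqrt N\}$. Since $|Z|^2\le CN$ always,
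\[
  \bE(|Z|^2/2)^l/l!\le C(1+\epsilon)^l+Ce^{-c'N}(CN)^l/l!.
\]
The last term tends to zero uniformly in $m\le r=o(N)$. This proves \eqref{eq:Jp}.

Let $\cF$ be generated by the diagonal coordinates and the absolute values of the others. Given $\cF$, the off-diagonal signs are uniform, $\sum_{m\ge0}J_m$ is a probability density for them, and $J_m$ is its part of degree $m$. By (I3) and H\"older's inequality, Lemma~\ref{lem:dual} applies to this density with
\[
  B=e^{2r/p}\,\bE[J^p\mid\cF]^{1/p}.
\]
Choose the resulting law of the signs measurably, and leave the law on $\cF$ unchanged. We obtain $Q\in\cQ_r$ with density at least $B^{-1}\sum_mJ_m$. Compare the signal $0$ and noise $Q$ with the signal $\lambda ss^\top/N$ and GOE noise. The sum of the two error probabilities of any estimator is at least the integral of the smaller density. Hence
\[
  2\err_N(\hat k)\ge\bE\Big[\min(B^{-1},L_0)\sum_{m\ge0}J_m\Big]=\bE\min(B^{-1},L_0).
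\]
Now $\bE L_0=1$ and $\bE L_0^2=(\cosh h^2)^{N(N-1)/2}e^{\lambda^2/2}\le C$. By the Paley--Zygmund inequality, $\bP(L_0\ge1/2)\ge c$. By Markov's inequality, $B\le Ce^{2r/p}\|J\|_p$ with probability at least $1-c/2$. So $\err_N(\hat k)\ge\lambda^{-r}e^{-2r/p-o(r)}$, and $p$ is arbitrarily large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}
The upper bounds follow from Lemma~\ref{lem:upper}(a). For the lower bounds we may take $j=q$, since $q$ is an arbitrary fixed integer. Given $a<2$, choose a small $\epsilon>0$ so that $a'=a(1+\epsilon)^3$ is less than $2$, and less than $1$ if $a<1$. Put
\[
  R=\lceil(1+\epsilon)r\rceil,\quad\theta=(1+\epsilon)a\theta_N,\quad z_0=2\cosh\theta,\quad\beta=\min(1,\Lambda^{1-a'}).
\]
Then $\beta\ge1/N$ and
\begin{equation}\label{eq:budget}
  e^{R\theta/2}+\beta e^{R\theta}=o(N/R^3).
\end{equation}
We shall construct $Q\in\cQ_r$ under which
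\begin{equation}\label{eq:goal}
  \bP(\ell_q(W)\ge z_0-2/N)\ge(1-o(1))\beta.
\end{equation}
This suffices, because $z_0-2\cosh(a\theta_N)\gg N^{-2/3}$ and $\epsilon$ is arbitrarily small.

\medskip\noindent\textbf{Step 1: moving the eigenvalues.}
Call $x\in\bR^N$ \emph{good} if $\max_i|x_i-\kappa_i|\le R^{-2}/20$.

\begin{lemma}\label{lem:good}
The ordered spectrum of $G$ is good with probability tending to one.
\end{lemma}

\begin{proof}
As $R=o(N^{1/3})$, it suffices to show that $\max_i|\ell_i(G)-\kappa_i|=O_P(N^{-2/3})$. By (F3) and symmetry, we need only consider $i\le N^{1/10}$. For these indices, the variables $\zeta_{N,i}=N^{2/3}i^{1/4}(\ell_i(G)-\kappa_i)$ form a tight family. Indeed, along a subsequence $i$ is constant or tends to infinity, and (F4) applies.

The joint density of the ordered eigenvalues is log-concave, hence so is that of each $\zeta_{N,i}$. By Borell's lemma, a tight family of log-concave laws has uniformly exponential tails. Therefore
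\[
  \bP\Big(\max_{i\le N^{1/10}}|\ell_i(G)-\kappa_i|>tN^{-2/3}\Big)\le C\sum_{i\ge1}e^{-cti^{1/4}},
\]
which tends to zero as $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $x$ be good, and let $v\in\bR^R$ satisfy $|v|\le NR^{-7/2}/110$. There are $y_{q+1},\dots,y_N$ with $|y_i-x_i|\le R^{-2}$ and
\[
  \frac1j\sum_{i>q}\big(T_j(y_i)-T_j(x_i)\big)=v_j,\qquad1\le j\le R.
\]
\end{lemma}

\begin{proof}
Give the polynomials of degree less than $R$ the norm of $L^2(\mu)$, and identify $v$ with $\sum_jv_jU_{j-1}$. By \eqref{eq:cheb}, $\|P'\|\le R^2\|P\|$, and $|P(t)|\le eR^{3/2}\|P\|$ for $|t|\le2+R^{-2}$. Let $\delta=1/20$. By Taylor's formula, the function
\[
  \omega_P(t)=\sup_{|t'-t|\le3\delta R^{-2}}|P(t')-P(t)|
\]
satisfies $\|\omega_P\|\le(e^{3\delta}-1)\|P\|$.

For $f$ in the ball $\|f\|\le\eta:=\delta R^{-7/2}/e$, define the polynomial $\Phi(f)$ by
\[
  \langle\Phi(f),P\rangle=\frac1N\sum_{i>q}\int_{x_i}^{x_i+f(x_i)}P(t)\,dt.
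\]
We have $|f(x_i)|\le\delta R^{-2}$. The $i$th integral equals $f(x_i)P(x_i')$ for an intermediate point $x_i'$. The interval $[\kappa_i,\kappa_{i-1}]$ has $\mu$-measure $1/N$ and length $O(N^{-2/3})$, so all its points are within $3\delta R^{-2}$ of $x_i$ and $x_i'$. Comparing with $\int fP\,d\mu$ interval by interval, and using the supremum bound on the first $q$ intervals, we get
\[
  |\langle\Phi(f)-f,P\rangle|\le\big(e^{6\delta}-1+qe^2R^3/N\big)\|f\|\|P\|\le\tfrac12\|f\|\|P\|.
\]
Since $|v|/N\le\eta/2$, the continuous map $f\mapsto f-\Phi(f)+v/N$ sends the ball to itself. Brouwer's theorem gives $f$ with $\Phi(f)=v/N$. Take $y_i=x_i+f(x_i)$.
\end{proof}

Let $x$ be the ordered spectrum of a GOE matrix $G_0$, and let $\chi$ be an independent Bernoulli$(\beta)$ variable. If $x$ is not good, set $y=x$. If it is good, put
\[
  t_j=\frac1j\sum_{i\le q}\big(T_j(z_0)-T_j(x_i)\big),\qquad
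  v_j=\begin{cases}-\chi t_j,&j\le R/2,\\-\beta t_j,&R/2<j\le R.\end{cases}
\]
The quantity $(2\cosh j\theta-2)/j$ increases with $j$, and $|T_j(x_i)-T_j(2)|/j\le e/R$ for $i\le q$. Hence $|v|\le CR^{-1/2}(e^{R\theta/2}+\beta e^{R\theta})$. By \eqref{eq:budget}, Lemma~\ref{lem:move} supplies $y_{q+1},\dots,y_N$, which we choose measurably. For $i\le q$, set $y_i=z_0$ if $\chi=1$, and $y_i=x_i$ otherwise.

Let $Y=O\diag(y)O^\top$, where $O$ is an independent Haar orthogonal matrix. Then $\|Y\|\le C+\|G_0\|$, and by Lemma~\ref{lem:good},
\begin{equation}\label{eq:Yout}
  \bP(\ell_q(Y)\ge z_0)\ge(1-o(1))\beta.
\end{equation}
For good $x$, the difference $\tr T_j(Y)-\tr T_j(G_0)$ is zero if $j\le R/2$, and is $j(\chi-\beta)t_j$ if $R/2<j\le R$. A conjugation invariant polynomial $F$ of degree at most $R$ is a polynomial in these traces. Each of its monomials contains at most one factor with $j>R/2$. So for invariant $F$,
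\begin{equation}\label{eq:inv}
  F(Y)=F(G_0)\ \text{ if }\deg F\le R/2,\qquad\bE[F(Y)\mid G_0]=F(G_0)\ \text{ if }\deg F\le R.
\end{equation}

\medskip\noindent\textbf{Step 2: the Hermite coefficients of $Y$.}
Let $w$ be the coordinate vector of $Y$, and let $g$ (with matrix $G$) be independent of everything above. Write $\mathrm i=\sqrt{-1}$. The Hermite polynomials are $H_\alpha(u)=\bE(u+\mathrm ig)^\alpha$. Define
\[
  h_m=\bE(w+\mathrm ig)^{\otimes m},\qquad L_m=\sum_{|\alpha|=m}\frac{\bE H_\alpha(w)}{\alpha!}H_\alpha,
\]
where $|\alpha|$ is the total degree. In Gaussian $L^2$, we have $\|L_m\|_2^2=|h_m|^2/m!$. Let $\Pi$ be the orthogonal projection onto the closed span of those $H_\alpha$ that involve at most $r$ variables. Call $\xi\in\bR^{\cE}$ \emph{sparse} if it has at most $r$ non-zero coordinates. Then $\langle\xi,w\rangle=\sqrt{N/2}\,\tr(\Xi Y)$ for a symmetric $\Xi$ with
\[
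  \|\Xi\|_F=|\xi|,\qquad\operatorname{rank}\Xi\le2r,\qquad|\tr\Xi|\le\sqrt r\,|\xi|.
\]

\begin{lemma}\label{lem:hermite}
(a) For sparse $\xi$ and all $m\ge1$, $|\langle h_m,\xi^{\otimes m}\rangle|\le m!\,(C_1|\xi|/\sqrt N)^m$.

(b) For $1\le m\le100r$, $\|\Pi L_m\|_2\le C^mN^{-(R-r)/32}$.
\end{lemma}

\begin{proof}
Let $M=Y+\mathrm iG$. Under our isometry, $h_m=(N/2)^{m/2}\bE M^{\otimes m}$. This is a real, orthogonally invariant tensor in $(\bR^N)^{\otimes2m}$. Assume for now that $m\le N/2$.

We recall the description of such tensors \cite{CM,ZJ}. For a pairing $\pi$ of $\{1,\dots,2m\}$, let $\delta_\pi$ be the indicator of the index tuples that are constant on each pair. These tensors span the invariants. Their Gram matrix is $\Gamma_{\pi\pi'}=N^{\lp(\pi,\pi')}$, where $\lp(\pi,\pi')$ counts the loops of $\pi\cup\pi'$, and
\begin{equation}\label{eq:loops}
  \sum_{\pi'}t^{\lp(\pi,\pi')}=t(t+2)\cdots(t+2m-2).
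\end{equation}
The eigenvalues of $\Gamma$ are the products $\prod_{(i,j)}(N+2j-i-1)$ over the boxes of Young diagrams of size $m$. In particular, they are at least $(N/2)^m$.

Let $\pi_0=\{\{1,2\},\{3,4\},\dots\}$. Regard the pairs of $\pi$ as vertices and those of $\pi_0$ as edges. This gives a disjoint union of $l=\lp(\pi,\pi_0)$ cycles, of lengths $j_1,\dots,j_l$. Then
\[
  \bE M^{\otimes m}=\sum_\pi c_\pi\delta_\pi,\qquad\Gamma c=b,\qquad b_\pi=\bE\prod_{i\le l}\tr M^{j_i}.
\]
Let $s(\pi)$ be the number of edges that do not lie in cycles of length two.

\emph{The support of $b$.} We claim that
\begin{equation}\label{eq:supp}
  b_\pi=0\quad\text{if }s(\pi)\le R.
\end{equation}
As a function of the coordinates $u$ of $M$, the product of traces is $(\sum_eu_e^2)^nF(u)$ for some $n$, where $F$ is invariant and homogeneous of degree $s(\pi)$. Averaging over $G$ applies $e^{-\Delta/2}$, with $\Delta$ the Laplacian, and
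\[
  \Delta(|u|^{2n}F)=\mathrm{const}\cdot|u|^{2n-2}F+|u|^{2n}\Delta F.
\]
So the average is a sum of powers of $\tr Y^2$ multiplied by invariant polynomials of degree at most $R$. By \eqref{eq:inv}, $b_\pi$ is unchanged if $Y$ is replaced by $G_0$. It then vanishes, since the law of $G_0+\mathrm iG$ is invariant under multiplication by unit complex numbers.

\emph{The size of $b$.} We claim that $\|\tr M^j\|_p\le C^j\sqrt p$ for $p\ge1$ and $jp\le N$. If $j>R/2$, then $N\le C^j$ by \eqref{eq:range}, and we use $|\tr M^j|\le N\|M\|^j$ with (F1). Suppose that $j\le R/2$. The gradient of $\tr M^j$ in $g$ has norm at most $2j\|M\|^{j-1}$, so (I1) gives the required bound for $\tr M^j-\bE_G\tr M^j$. By \eqref{eq:inv}, $\bE_G\tr M^j=\bE_G\tr(G_0+\mathrm iG)^j$. This is bounded by Jensen's inequality and (I1), applied to the centred variable $\tr(G_0+\mathrm iG)^j$.

H\"older's inequality with exponents $m/j_i$ now gives $|b_\pi|\le C^mm^{l/2}$. By \eqref{eq:loops} with $t=m$,
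\begin{equation}\label{eq:bsize}
  |b|^2\le(Cm)^m.
\end{equation}

\emph{Proof of (a).} For $m\le R$, \eqref{eq:supp} gives $h_m=0$. For $R<m\le N/2$, we have $|\langle\delta_\pi,\Xi^{\otimes m}\rangle|\le m^{l/2}|\xi|^m$ and $|c|\le(N/2)^{-m}|b|$. Cauchy--Schwarz, \eqref{eq:loops} and \eqref{eq:bsize} give $|\langle h_m,\xi^{\otimes m}\rangle|\le(Cm|\xi|/\sqrt N)^m$, as required.

For $m>N/2$, it suffices to show that $\|\langle\xi,w\rangle\|_m\le C\sqrt m\,|\xi|$. The event that $x$ is not good contributes at most the corresponding Gaussian moment. For good $x$, condition on $y$. Then $\langle\xi,w\rangle$ is a $C\sqrt N|\xi|$-Lipschitz function of $O$, which may be taken in $SO(N)$. By concentration on $SO(N)$ \cite[Chapter 5]{Mec}, it is sub-Gaussian about its mean with scale $C|\xi|$. The mean is $\tr\Xi\,\tr Y/\sqrt{2N}$. It is $O(\sqrt N|\xi|)$, because $|\tr Y|=|\tr G_0|\le NR^{-2}+2$.

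\emph{Proof of (b).} We show that $c$ is small on pairings with $s(\pi)$ well below $R$, while $\Pi$ nearly annihilates $\delta_\pi$ when $s(\pi)$ is well above $r$. Put $z=N^{1/32}$ and $\Theta=\diag(z^{-s(\pi)})$.

One can pass from $\pi$ to $\pi'$ by $d=m-\lp(\pi,\pi')$ switches, each of which re-pairs four points. A switch replaces at most two cycles by at most two others. Hence $|s(\pi)-s(\pi')|\le4d$, and the entries of $N^{-m}\Theta\Gamma\Theta^{-1}$ are at most $(z^4/N)^d$. By \eqref{eq:loops}, the row and column sums of $N^{-m}\Theta\Gamma\Theta^{-1}-I$ are at most $e^{m^2z^4/N}-1=o(1)$. The same bound holds for its operator norm. Using \eqref{eq:supp}, we obtain
\begin{equation}\label{eq:decay}
  |\Theta c|\le2N^{-m}|\Theta b|\le2N^{-m}z^{-R}|b|.
\end{equation}

A tuple $\mathbf i$ with $\delta_\pi(\mathbf i)=1$ is a labelling of the $m$ vertices by $\{1,\dots,N\}$. Let $e(\mathbf i)$ be $m$ minus the number of labels used. Let $n(\mathbf i)=\sum_{\pi'}\delta_{\pi'}(\mathbf i)=\prod_v(2k_v-1)!!$, where $k_v$ vertices have label $v$. Label the vertices one at a time. Reusing a label that has occurred $k'$ times multiplies $n$ by $2k'+1\le3k'$ and increases $e$ by one. Therefore
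\begin{equation}\label{eq:label}
  \sum_{\mathbf i}\delta_\pi(\mathbf i)\,n(\mathbf i)\,z^{8e(\mathbf i)}\le(N+3mz^8)^m\le2N^m.
\end{equation}
On tensors, $\Pi$ is restriction to the set $\mathcal I$ of tuples with at most $r$ distinct unordered pairs $\{i_{2j-1},i_{2j}\}$. At most $2e(\mathbf i)$ vertices share their label with another vertex, and they meet at most $4e(\mathbf i)$ edges. The remaining edges outside two-cycles have distinct pairs of labels. So $s(\pi)\le r+4e(\mathbf i)$ whenever $\mathbf i\in\mathcal I$ and $\delta_\pi(\mathbf i)=1$. By Cauchy--Schwarz and \eqref{eq:label},
\[
  \sum_{\mathbf i\in\mathcal I}\Big(\sum_\pi c_\pi\delta_\pi(\mathbf i)\Big)^2
  \le\sum_\pi c_\pi^2\sum_{\mathbf i}\delta_\pi(\mathbf i)\,n(\mathbf i)\,z^{2r+8e(\mathbf i)-2s(\pi)}
  \le2N^mz^{2r}|\Theta c|^2.
\]
Multiply by $(N/2)^m/m!$ and use \eqref{eq:decay} and \eqref{eq:bsize}. This gives $\|\Pi L_m\|_2^2\le C^mz^{-2(R-r)}$.
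\end{proof}

\medskip\noindent\textbf{Step 3: the marginal densities.}
Let $w'=\rho w+N^{-2}g$, where $\rho=(1-N^{-4})^{1/2}$. Let $D=100r$ and $L=1+\sum_{m=1}^D\rho^mL_m$.

\begin{lemma}\label{lem:marginal}
Let $S\subset\cE$ have at most $r$ elements. The density of $(w'_e)_{e\in S}$ differs by at most $2N^{-24r}$, uniformly, from the $S$-marginal density of $L$ times the Gaussian measure.
\end{lemma}

\begin{proof}
For $\xi\in\bR^S$, the two Fourier transforms are
\[
  \phi(\xi)=e^{-|\xi|^2/2}\sum_{m\ge0}\frac{(\mathrm i\rho)^m}{m!}\langle h_m,\xi^{\otimes m}\rangle
\]
and its truncation $\phi_D$ to $m\le D$. For $|\xi|\le\sqrt N/(2C_1)$, Lemma~\ref{lem:hermite}(a) gives
\[
  |\phi-\phi_D|\le2e^{-|\xi|^2/2}(C_1|\xi|/\sqrt N)^D\le2(C_1^2D/N)^{D/2}\le N^{-25r}.
\]
This ball has volume at most $N^r$. Outside it, the same lemma gives $|\phi_D|\le e^{-|\xi|^2/4}$. We claim that for all sparse $\xi$,
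\begin{equation}\label{eq:cf}
  |\bE e^{\mathrm i\langle\xi,w\rangle}|\le Ce^{-c\min(\|\Xi\|^2,N)}.
\end{equation}
Outside the ball, $\|\Xi\|^2\ge cN/r$, so \eqref{eq:cf} gives $|\phi|\le e^{-\sqrt N}e^{-N^{-4}|\xi|^2/2}$. Since $r\log N=o(\sqrt N)$, the lemma follows by Fourier inversion.

To prove \eqref{eq:cf}, write $\tr(\Xi Y)=\sum_{j\le2r}\tau_j\,o_j^\top\diag(y)o_j$. Here the $\tau_j$ are eigenvalues of $\Xi$, with $|\tau_1|=\|\Xi\|$, and $(o_j)$ is a uniform orthonormal frame. We have $\mu([1,2])>1/6$. So, by construction and Gaussian concentration, outside an event of probability $e^{-cN}$ at least $N/6$ of the $y_i$ exceed $1$ and at least $N/6$ are below $-1$.

Condition on such $y$ and on $o_2,\dots,o_{2r}$. By interlacing, the compression of $\diag(y)$ to their orthogonal complement has at least $N/10$ eigenvalues above $1$ and as many below $-1$. Pair corresponding eigenvectors, one of each kind, into $\lfloor N/10\rfloor$ planes. Condition further on the radii $\varrho_j$ of $o_1$ in these planes and on its remaining coordinates. The angles are then independent and uniform. So the conditional characteristic function has modulus $\prod_j|\mathsf J_0(u_j)|$, where $\mathsf J_0$ is the Bessel function and $|u_j|\ge\sqrt{N/2}\,\|\Xi\|\varrho_j^2$.

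Representing $o_1$ as a normalised Gaussian vector shows that, outside an event of probability $e^{-cN}$, at least $cN$ radii satisfy $\varrho_j^2\ge1/N$. Now \eqref{eq:cf} follows from $|\mathsf J_0(u)|\le e^{-c\min(u^2,1)}$.
\end{proof}

\medskip\noindent\textbf{Step 4: exact independence.}
Choose the integer $p$ with $N^8\le2^p<2N^8$. Partition $\bR$ into $2^p$ cells of equal Gaussian measure: a tail cell $\{|t|>t_*\}$, where $t_*\le5\sqrt{\log N}$, and $2^p-1$ intervals. Label the cells by $\{\pm1\}^p$. Let $\nu$ be the law of the vector of cells containing the coordinates of $w'$.

We verify the hypothesis of Lemma~\ref{lem:dual} with $B=1+o(1)$. Let $f\in\cV$ be non-negative with mean one under the uniform measure, and regard it as a function on $\bR^{\cE}$. It has degree at most $pr$ in the bits of the labels. By (I3),
\[
  \|f\|_2\le N^{12r},\qquad\|f\|_{p/(p-1)}\le e^{2r}.
\]
The space $\cV$ is spanned by at most $(2N^{10})^r$ Walsh characters, so $\|f\|_\infty\le N^{18r}$.

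Let $f^{S'}$ be $f$ with all coordinates outside $S'$ placed in the tail cell, and put $f_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f^{S'}$. Then $f=\sum_{|S|\le r}f_S$. Each $f_S$ depends only on the coordinates in $S$, vanishes outside $[-t_*,t_*]^S$, and is bounded by $2^r\|f\|_\infty$. Hence the Lebesgue integrals $\int_{\bR^S}|f_S|$ sum to at most $N^{21r}$. By Lemma~\ref{lem:marginal},
\[
  |\bE f(w')-\bE f(g)L(g)|\le2N^{-3r}.
\]
Since $\Pi f=f$, H\"older's inequality, (I2) and Lemma~\ref{lem:hermite}(b) give
\[
  |\bE f(g)L(g)-1|\le e^{2r}\sum_{m=1}^Dp^{m/2}\|\Pi L_m\|_2\le(\log N)^{Cr}N^{-\epsilon r/32}=o(1).
\]
Both bounds are uniform in $f$. Lemma~\ref{lem:dual} therefore gives a law $Q_0\ge(1-o(1))\nu$ on cell vectors, with uniform $r$-dimensional marginals.

Sample the cells from $Q_0$. Then sample each coordinate independently from the Gaussian law conditioned on its cell. The resulting law $Q$ belongs to $\cQ_r$.

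It remains to check that the outliers survive. The matrix $W'$ of $w'$ satisfies $\|W'-Y\|\le1/N$ outside an event of probability $e^{-cN}$. By \eqref{eq:Yout}, with $Q$-probability at least $(1-o(1))\beta$, the matrix $W$ has the same cell vector as some matrix whose $q$th eigenvalue is at least $z_0-1/N$. At most $2t_*N^2+1$ cells have diameter above $N^{-2}$, so the $Q$-probability that any coordinate falls in one of them is at most $N^{-3}$. Otherwise, the two matrices differ by at most $1/N$ in norm. This proves \eqref{eq:goal} and Theorem~\ref{thm:edge}.\qed

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{thm:aic}]
Here $\sqrt{2\gamma}=2\cosh(a\theta_N)$. Changing $a$ by a fixed amount changes this by much more than $N^{-4/5}$. By Lemma~\ref{lem:threshold} and \eqref{eq:weyl}, the following holds for any fixed $a_-<a<a_+$ with $a_->0$, outside an event of probability $O(N^{-K})$. Overestimation forces $\ell_1(W)\ge2\cosh(a_-\theta_N)$, and $\ell_q(W)\ge2\cosh(a_+\theta_N)$ forces $\hat k_\gamma=q-1$. Under the hypothesis of (a), underestimation has probability $O(N^{-K})$ by Lemma~\ref{lem:visible}. Apply Theorem~\ref{thm:edge} and let $a_\pm\to a$.
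\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
When $\delta_N\to0$, the probability of underestimation tends to zero by Lemmas~\ref{lem:threshold} and \ref{lem:visible}. In (a), we have $2\cosh^2(a\theta_N)-2\sim2a^2\theta_N^2$. The claim follows from Theorem~\ref{thm:aic} and monotonicity in $\gamma$.

For (b), note that $\cQ_r$ shrinks as $r$ grows. Lemma~\ref{lem:upper}(a), with $\lfloor cN^{1/3}\rfloor$ in place of $r$, shows that (i) implies (ii). Lemma~\ref{lem:threshold} and \eqref{eq:weyl} show that (ii) implies (iii). If (i) fails, choose $r'$ with $N^{1/4}\le r'=o(N^{1/3})$ and $r'\ge r$ for infinitely many $N$. Define $\theta_N$ using $r'$, and let $\delta_N=2\sinh^2(\theta_N/2)$. Then $N^{-2/3}\ll\delta_N\ll1$. Theorem~\ref{thm:aic}(b), with $a=1/2$ and $A=0$, shows that (iii) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
By Theorem~\ref{thm:minimax}, the minimax error is $N^{-c\log\lambda+o(1)}$. This gives (a).

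In (b), $\theta_N\to1/c$ and $\Lambda=N^{1-o(1)}$. If $\lambda>e^{2/c}$, apply Theorem~\ref{thm:aic}(a) with $2<a<c\log\lambda$. If $\lambda<e^{2/c}$, choose $a\in(1,2)$ with $a>c\log\lambda$. Suppose first that $\gamma_N\le2\cosh^2(a\theta_N)$ for all large $N$. Then Theorem~\ref{thm:aic}(b) gives errors of at least $N^{1-a-o(1)}$ at $A=0$, which are not summable. Otherwise, the reverse inequality holds along a subsequence. Take GOE noise and one spike of size $\lambda$. By (F5), Lemma~\ref{lem:threshold} and monotonicity in $\gamma$, we have $\bP(\hat k_{\gamma_N}=0)\to1$ along that subsequence.

For (c), apply Lemma~\ref{lem:upper}(a) with $r'=\min\{r,\lfloor N^{1/3}\rfloor\}$ and $\theta=3\log N/r'$. Together with Lemmas~\ref{lem:threshold} and \ref{lem:visible}, this bounds the error by $N^{-2+o(1)}$.
\end{proof}

\end{document}
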